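# Asymmetric Routing with Probabilistic Customers Has Approximation Threshold Θ(log(1/p))

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Vehicle Routing Problem with Probabilistic Customers (VRP-PC), routes are planned through $n$ potential customers. Each later requests service independently, and absent customers are skipped. We assume an unlimited fleet, a capacity on planned demand, and travel costs that obey the triangle inequality but may be asymmetric. Let $p$ be the smallest request probability. For every sufficiently small fixed $p$, we prove that the best approximation ratio attainable in polynomial time is $\Theta(\log(1/p))$, independently of $n$, unless P = NP. The worst-case integrality gap of the set partitioning relaxation has the same order.

More precisely, let $\mu$ be the expected number of requests and $\kappa=2+\min\{1/p,\mu\}$. We give a deterministic $O(\log\kappa)$-approximation in time $n^{O(\log(2/p))}$. For every fixed $\varepsilon>0$, we also give an $O(\log\kappa+\log^\varepsilon n)$-approximation whose running time is polynomial for all probabilities. Both apply to the asymmetric *a priori* traveling salesman problem, where the previous guarantees were $O(\sqrt n)$ in polynomial time and $O(\log^8 n)$ in quasi-polynomial time.

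**Keywords:** vehicle routing; *a priori* optimization; approximation algorithms; integrality gap

## 1 Introduction

An *a priori* route fixes the order of visits before the day's customers are known. Its expected cost depends on the distances between many non-consecutive customers, because any of them may become consecutive at execution. When customers appear with probability $p$, each interacts with roughly the next $1/p$ on its route.

Lagos, Klapp and Toriello [13] solve the VRP-PC by branch-and-price. They truncate this interaction so that routes can be priced by dynamic programming, and both their error bounds and their experiments indicate that the problem gets harder as $p$ falls. We ask how much harder it becomes, and how much weaker its relaxation becomes. Both answers are logarithmic in $1/p$.

### 1.1 Motivation

Small probabilities arise when a plan covers many addresses that each order rarely, as in home delivery. Asymmetric costs arise from one-way streets and sequence-dependent setups. Either feature alone permits a constant-factor approximation [8, 14, 16]. When both are present, ignoring the probabilities gives a ratio of $O(1/p^2)$. To our knowledge, no guarantee was known that is independent of $n$ and subpolynomial in $1/p$.

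### 1.2 Contribution

Throughout, requests are independent, costs satisfy the triangle inequality and the fleet is unlimited. Our contributions are:

1. We give deterministic algorithms for the capacitated VRP-PC and the asymmetric *a priori* TSP. They achieve ratio $O(\log\kappa)$ in time $n^{O(\log(2/p))}$, and ratio $O(\log\kappa+\log^\varepsilon n)$ in polynomial time (Corollary 15).
2. For every $\delta>0$ and every sufficiently small fixed rational $p$, we show that ratio $(1/2-\delta)\ln(1/p)$ is NP-hard to achieve, even without capacities (Theorem 17).
3. Under any route constraints that are preserved when customers are deleted, we bound the set partitioning integrality gap by $2\ln(1/p)+3\gamma$, where $\gamma$ is the deterministic gap (Theorem 3). With capacities only, the worst-case gap is $\Theta(\log(1/p))$.

Item 3 covers time windows, but our algorithms do not. When both $1/p$ and $\mu$ are powers of $n$, our ratio is $O(\log n)$, and we do not claim that this is optimal.

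Section 2 formulates the model, bounds the integrality gap and reduces to uniform probabilities. Section 3 solves the pricing problem, and Section 4 uses it to build routes. Section 5 proves the lower bounds, and Section 6 concludes.

### 1.3 Literature Review

The probabilistic TSP goes back to Jaillet [12], and exact methods for several vehicles appear in [9, 13]. For symmetric costs, the first constant-factor approximations are in [8, 14], and improved constants are in [4]. Svensson, Tarnawski and Végh [16] gave the first constant factor for the deterministic asymmetric TSP (ATSP).

The closest work is by Christalla, Puhlmann and Traub [5]. For the asymmetric *a priori* TSP they obtain ratio $O(\sqrt n)$ in polynomial time, and a randomized $O(\log^8 n)$ in time $n^{O(\log n)}$. We take two ideas from them: the hop objective of Section 2.3, and a dynamic program that bounds pairwise costs through a few vertices per scale. Our additions include a short encoding of these vertices, a rule that prevents double counting without a low-diameter decomposition, and a covering scheme whose number of rounds does not depend on $n$.

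We also use tour partitioning [3, 10], rounding with alteration [15], limited independence [2] and iterative reweighting [6]. Our placement rule is related to sorting by pivots [1], and our encoding argument to the telescoping of ball volumes in [7]. The lower bound combines bounded set cover [17] with a layered graph whose paths are essentially unique, a device familiar from [11].

## 2 Model Formulation and Preliminaries

We write $\log$ for the base-2 logarithm. Running times omit a polynomial factor in the encoding length.

### 2.1 VRP with Probabilistic Customers

Let $C$ be the set of customers and $0$ the depot. The rational costs $c(u,v)\ge0$ satisfy the triangle inequality, and $c(v,v)=0$. Write $\Delta(u,v)=c(u,v)+c(v,u)$. Customer $v$ has demand $d_v\le q$ and *realizes* (requests service) independently with probability $p_v>0$. We set $p_0=1$, $p=\min_v p_v$ and $\mu=\sum_{v\in C}p_v$.

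A route starts and ends at the depot and has planned demand at most $q$. Its expected cost is

$$\mathbb E(c_r)=\sum_{u\text{ before }v\text{ on }r}c(u,v)\,p_up_v\prod_{w\text{ between }u,v}(1-p_w).$$

Deleting customers never increases this cost. Let OPT be the minimum cost of a partition of $C$ into routes. The set partitioning relaxation is

$$\mathrm{LP}=\min_{y\ge0}\Big\{\sum_r\mathbb E(c_r)y_r:\ \sum_{r\ni v}y_r=1,\ v\in C\Big\}.$$

The *a priori TSP* asks instead for a single cyclic order, with no capacity and no required depot.

Let $v^-$ and $v^+$ be the realized stops strictly before and after $v$ on its route. They are independent of whether $v$ realizes, so

$$\sum_{v\in r\cap C}p_v\,\mathbb E\big[c(v^-,v)+c(v,v^+)\big]\le2\,\mathbb E(c_r).\tag{1}$$

We use the following result of [16]. One can compute in polynomial time an ATSP tour of cost $O(1)$ times the Held–Karp value. This value is the minimum cost of a nonnegative circulation that sends at least one unit out of every nonempty proper vertex set.

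**Lemma 1.** *If $0\le s_v\le p_v$ for the customers of a route $r$ and $\sum s_v\le1$, then $\sum s_v\Delta(0,v)\le4\,\mathbb E(c_r)$.*

*Proof.* Mark each realized $v$ independently with probability $s_v/(2p_v)$. Then $v$ is the only marked customer with probability at least $s_v/4$. These events are disjoint, and on the one for $v$ the route costs at least $\Delta(0,v)$. □

**Lemma 2.** *Let $r$ be a route through $C'=\{v:p_v>d_v/q\}$ that may exceed the capacity. In polynomial time we can find a feasible solution of cost at most*
$$3\,\mathbb E(c_r)+2\sum_{v\in C}\min\{p_v,d_v/q\}\,\Delta(0,v)\ \le\ 3\,\mathbb E(c_r)+8\,\mathrm{LP}.$$

*Proof.* Give each customer outside $C'$ its own route. Lay out the demands along $r$ as consecutive intervals, and overlay a grid with spacing $q$ and a uniform offset. Call $v$ *cut* if its interval contains a grid point, which has probability $d_v/q<p_v$. Each cut customer becomes a route, as does each remaining stretch of $r$.

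In a realization, this replaces an executed arc $(u,w)$ of $r$ by $u\to0\to w$ whenever a cut customer $v$ lies weakly between $u$ and $w$. The new cost is at most $c(u,v)+\Delta(0,v)+c(v,w)$. Each cut $v$ is thus charged at most $c(v^-,v)+c(v,v^+)+2\Delta(0,v)$. Apply (1) and take the best of the $O(n)$ distinct outcomes. The final inequality is Lemma 1, applied to every route of an optimal LP solution. □

### 2.2 Rounding the Relaxation

In this subsection, the feasible routes may be any family that contains the singletons and is closed under deleting customers. Let $\gamma$ bound the integrality gap of the deterministic relaxation (all $p_v=1$) on every subset of $C$.

**Theorem 3.** *We have $\mathrm{OPT}\le(2\ln(1/p)+3\gamma)\,\mathrm{LP}$. With capacity constraints only, $\gamma=O(1)$.*

*Proof.* Let $y$ be optimal. Select each route independently with probability $\min\{1,2y_r\ln(1/p)\}$, and delete repeated visits. Each customer lies in the uncovered set $R$ with probability at most $p^2$.

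Let $A$ be an independent realized set, including the depot. The deterministic length of $r$ restricted to $R$ is at most its length restricted to $R\cup A$. The latter uses arc $(u,v)$ only if no member of $A$ lies between them and $u,v\in R\cup A$. These two events are independent, and the second has probability at most $p_up_v+2p^2\le3p_up_v$. So the expected length is at most $3\,\mathbb E(c_r)$.

The restricted routes, with weights $y$, solve the deterministic relaxation on $R$. Hence $R$ can be served at expected cost at most $3\gamma\,\mathrm{LP}$.

For the last claim, a deterministic LP solution induces a feasible Held–Karp circulation. By [16] there is a tour of length $O(\mathrm{LP})$, and Lemma 2 splits it into feasible routes. □

The theorem is not yet an algorithm, because LP is hard to solve. Sections 3 and 4 imitate its proof using only approximate pricing.

### 2.3 Uniform Probabilities

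A *hop instance* consists of a set $V$ of $N$ points, costs $c$ as above, and a power of two $k$ with $16\le k<N$. For a cyclic order $(v_i)$ define, following [5],

$$H=k^{-2}\sum_i\sum_{t=1}^kc(v_i,v_{i+t}),$$

and let $H^*$ be its minimum. For a sequence $S=(v_1,\dots,v_m)$ of distinct points, let $F(S)=\sum_{i<j}c(v_i,v_j)$.

A *segment* $(a,S,b)$ has endpoints $a,b\in V$ and a possibly empty sequence $S$. Its *length* is $c(a,b)$, and its *cost* is

$$c(a,b)+\frac1k\sum_{v\in S}\big(c(a,v)+c(v,b)\big)+\frac{F(S)}{k^2}.\tag{2}$$

A *plan* is a collection of segments whose sequences partition $V$ and whose arcs $(a,b)$ form a closed walk. Endpoints may be reused freely.

**Proposition 4.** *Given an instance of the VRP-PC or the a priori TSP, we can either approximate it within $O(1)$ in polynomial time, or construct a hop instance with $k=O(\min\{1/p,n\})$ and $N\le3k(\mu+1)$. In the second case, any plan of cost at most $\rho H^*$ yields an $O(\rho+1)$-approximation in polynomial time.*

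*Proof.* Concatenating optimal routes gives a single route of cost at most OPT. So by Lemma 2 it suffices to treat the *a priori* TSP, with any depot viewed as a customer of probability one. If the probabilities sum to at most $3/4$, every tour uses every arc $(u,v)$ with probability between $p_up_v/4$ and $p_up_v$. Any tour is then a 4-approximation.

Otherwise, let $k$ be the least power of two that is at least $\max\{16,\min\{1/p,4n\}\}$. Call $v$ *light* if $p_v<1/k$. The light probabilities sum to at most $1/4$.

We set the light customers aside and insert them arbitrarily at the end. A given light customer is the only realized light one with probability at least $3p_v/4$, and the analogous bound for a pair is $3p_up_v/4$. Any distance between realized customers is at most the executed length of the optimal tour. Therefore arcs between two light customers add at most $\frac43\mathrm{OPT}$, and arcs with one light end add at most $\frac83\mathrm{OPT}$.

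Replace each remaining $v$ by $n_v=\lceil2kp_v\rceil\le3kp_v$ copies at distance zero, so that $N>k$. Order the copies as in the optimal tour. Suppose a copy of $v$ follows a copy of $u\ne v$ within $k$ positions. Then the probabilities strictly between them sum to less than $1/2$, so the optimal tour restricted to the remaining customers uses $(u,v)$ with probability at least $p_up_v/2$. Hence $H^*\le18\,\mathrm{OPT}$.

Given a plan, choose a uniformly random copy of each customer, and order the customers as these copies appear along the closed walk. The executed tour is no longer than the walk that also visits all segment endpoints. A given copy is chosen and realized with probability at most $1/k$, and two given copies with probability at most $1/k^2$. Thus (2) bounds the expected cost within each segment. Conditional expectations make the choice of copies deterministic. □

## 3 Pricing with Short Labels

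The difficult term in (2) is $F(S)$. This section proves the following result.

**Theorem 5.** *Let $U\subseteq V$, an integer $m\ge1$ and $\Phi>0$ be given. Suppose some sequence of $m$ distinct points of $U$ has $F\le\Phi$. We can deterministically find a sequence of at least $m/4$ distinct points of $U$ with $F\le\alpha\Phi$, in either of two versions:*

*(i) $\alpha=O(1)$, in time $N^{O(\log 2m)}$;*

*(ii) $\alpha=O(\log^\varepsilon N)$, in polynomial time for each fixed $\varepsilon\in(0,1]$.*

Our dynamic program moves along the sequence and remembers a constant number of points, called pivots, at each scale. In version (ii) it names each pivot by its rank in a list determined by the coarser pivots. This shortens a label to $O(\log N)$ bits.

Round $m$ down to a power of two, so that it suffices to return $m/2$ points. Scale the costs so that $\Phi=m$. In version (i) let $B=2^{10}$. In version (ii) let $B$ be the least power of four that is at least $\max\{2^{10},(\log N)^{\varepsilon/25}\}$. Write $B=4^G$ and set

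$$\Lambda=B^5,\qquad M=\Lambda m,\qquad K=B^{14},\qquad\alpha=B^{25}.$$

In version (ii), constants hidden by $O(\cdot)$ may depend on $\varepsilon$.

### 3.1 Placing Points

Consider *slots* $0,\dots,M-1$ and powers of two $M=h_0>\dots>h_L\ge B$ with $B\le h_{\ell-1}/h_\ell\le B^2$. *Cell* $i$ of *level* $\ell$ is the interval $[ih_\ell,(i+1)h_\ell)$, so slot $x$ lies in cell $j_\ell(x)=\lfloor x/h_\ell\rfloor$. Inclusion makes the cells a tree. Two cells of one level are *within* $t$ if their indices differ by at most $t$. We often use that cells within $B$ have parents within 1. Conditions on a range of cells apply only to those that exist.

A *skeleton* assigns a *pivot* $z_{\ell,i}\in U\cup\{\bot\}$ to every cell with $\ell\ge1$. It also declares some cells of levels below $L$ *open*, and every child of an open cell must have its pivot in $U$. Indices out of range have pivot $\bot$, and any cost involving $\bot$ is read as zero.

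We call $\lambda_{\ell,i}=c(z_{\ell,i},z_{\ell,i+1})$ a *link* and require

$$\sum_{\ell=1}^Lh_\ell\,\lambda_{\ell,j_\ell(x)}\le K\quad\text{for every slot }x.\tag{3}$$

Given a skeleton and offsets $\xi_v\in\{0,\dots,M-1\}$, Algorithm 1 sends each point to at most one slot.

> **Algorithm 1: Placement of a point $v$.** Set $i_0=0$. For $\ell=1,\dots,L$:
>
> 1. Reject $v$ unless all level-$(\ell-1)$ cells within 20 of $i_{\ell-1}$ are open. Let $I$ index the children of cells $i_{\ell-1}-2,\dots,i_{\ell-1}+10$.
> 2. Let $i_\ell$ be the least $i\in I$ with $h_\ell\,c(v,z_{\ell,i})\le(1+i-\min I)K$. Reject $v$ if there is none.
> 3. If $z_{\ell,i_\ell+8}\ne\bot$ and $h_\ell\,c(z_{\ell,i_\ell+8},v)\le K$, *stop* at level $s=\ell$.
>
> Reject $v$ if it never stops. Otherwise its *home* is cell $i_s+4$ of level $s$, and its *location* is $y=(i_s+4)h_s+(\xi_v\bmod h_s)$.

Backward induction on $\ell$ gives

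$$i_\ell-3\le j_\ell(y)\le i_\ell+11\qquad(0\le\ell\le s).\tag{4}$$

At levels $1\le\ell<s$, put $\mathrm{in}_\ell=j_\ell(y)-4$ and $\mathrm{out}_\ell=j_\ell(y)+4$. At level $s$ the signs are reversed: $\mathrm{in}_s=j_s(y)+4$ and $\mathrm{out}_s=j_s(y)-4$. We *accept* $v$ if it stops and

$$\sum_{\ell=1}^sh_\ell\big(c(z_{\ell,\mathrm{in}_\ell},v)+c(v,z_{\ell,\mathrm{out}_\ell})\big)\le B^3K.\tag{5}$$

Acceptance does not depend on $\xi_v$. A slot is *occupied* if it is the location of an accepted point.

**Lemma 6.** *Suppose (3) holds. Choose one accepted point at each occupied slot, and order these points by location. They are distinct, and $F\le\alpha m$.*

*Proof.* Each point has only one location, so the points are distinct. Let $u$ precede $w$, and write $j_\ell(u)$ and $j_\ell(w)$ for the cells of their locations. Let $\ell$ be the first level at which $j_\ell(w)-j_\ell(u)\ge8$ or one of the two points stops.

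In each case $\mathrm{out}_\ell(u)\le\mathrm{in}_\ell(w)$, and both indices are in range. The level-$(\ell-1)$ cells of $u$ and $w$ are within 7. So by (4) and step 1, all pivots between these two indices have open parents and belong to $U$. Therefore

$$c(u,w)\le c(u,z_{\ell,\mathrm{out}_\ell(u)})+\sum_{\mathrm{out}_\ell(u)\le t<\mathrm{in}_\ell(w)}\lambda_{\ell,t}+c(z_{\ell,\mathrm{in}_\ell(w)},w).$$

The two locations are less than $8B^2h_\ell$ apart. Hence each level-$\ell$ cost appearing in (5) is used by at most $8B^2h_\ell$ pairs, and each level-$\ell$ link by at most $(9B^2h_\ell)^2$ pairs. Summing (3) over all slots gives $\sum_{\ell,t}h_\ell^2\lambda_{\ell,t}\le MK$. Thus $F\le(8B^5+81B^4)KM\le B^{25}m$. □

### 3.2 Labels and Dynamic Programming

The *label* of slot $x$ records, at every level $\ell$, the pivots and open status of the cells within 40 of $j_\ell(x)$. In version (i) a slot has $N^{O(L)}=N^{O(\log2m)}$ possible labels. For version (ii) we restrict them as follows.

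For $a,b\in U\cup\{\bot\}$ and $v\in U$, define the *lens*

$$X(a,b,v)=\{u\in U:\ c(a,u)+c(u,b)\le c(a,v)+c(v,b)\}.$$

Given positive integer weights $\omega$ on $U$, the *depth* of a lens $X$ is $\lfloor\log(\omega(U)/\omega(X))\rfloor$. The root cell has weights $\omega\equiv1$. If the parent of cell $i$ at level $\ell$ has weights $\omega$, the cell has weights

$$\omega'(v)=\omega(v)\cdot2^{\operatorname{depth}_\omega X(z_{\ell,i-2},\,z_{\ell,i+2},\,v)}.\tag{6}$$

For fixed $a,b$ the lenses are nested, and each $v$ lies in its own. So the points whose weight is multiplied by $2^t$ had total weight at most $2^{-t}\omega(U)$. It follows that $\omega'(U)\le\omega(U)(1+\log\omega(U))$. Since $L=O(\log N/\log\log N)$, every cell satisfies $\log\omega(U)\le Y$ for some $Y=O(\log N)$.

For each $\omega$ we order $U\cup\{\bot\}$ in a list, with $\bot$ first, so that **every lens of depth $t$ contains a point of rank $O(2^t\log N)$.** To do so, note that there are at most $(N+1)^3$ lenses, and those of depth $t$ have relative weight above $2^{-t-1}$. The greedy algorithm therefore hits all lenses of depth $t$ with $O(2^t\log N)$ points. List these hitting sets for $t=0,1,\dots$ without repetition, and then the remaining points.

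The *rank* of a pivot is its position in the list of its parent cell. In version (ii) we require

$$\sum_{\ell=1}^L\ \sum_{|i-j_\ell(x)|\le40}\log\operatorname{rank}(z_{\ell,i})\le\tau\quad\text{for every slot }x,\tag{7}$$

where $\tau$ is a sufficiently large constant multiple of $\log N$. A skeleton is *admissible* if it satisfies (3) and, in version (ii), also (7).

**Lemma 7.** *For given $h_1,\dots,h_L$ and $\xi$, an admissible skeleton with the most occupied slots can be found within the time bounds of Theorem 5.*

*Proof.* We first count labels in version (ii). The parents of the level-$\ell$ cells in the label of $x$ are within 1 of $j_{\ell-1}(x)$. By (6) and induction, their weights depend only on coarser pivots in the same label. So the ranks determine the pivots from the top down, and conversely. The number of sequences of $81L$ positive integers with product at most $2^\tau$ is at most

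$$\sum_{r_1,\dots,r_{81L}\ge1}\Big(2^\tau\Big/\prod_ir_i\Big)^2\le4^\tau2^{81L}.$$

This is polynomial in $N$, as is the number of choices of open cells.

Next, given (3), the label of $x$ determines whether $x$ is occupied. Every level-$\ell$ link is at most $K/h_\ell$. So if the test in step 2 holds at $i$, it also holds at $i+1$ whenever $i+1\in I$. An index therefore equals $i_\ell$ exactly when it lies in $I$, passes the test, and has a predecessor that fails or lies outside $I$. By (4), we need only try indices in $[j_\ell(x)-11,\,j_\ell(x)+3]$. Everything then inspected by Algorithm 1 and by (5) lies in the label.

Build a layered network with one layer per slot. The nodes of layer $x$ are the labels that satisfy the admissibility conditions at $x$, and in which each cell containing $x$ with an open parent has its pivot in $U$. Join labels of consecutive slots if they agree on their common cells. Each cell appears in the labels of an interval of slots, so paths through the network are exactly the admissible skeletons. A longest path computation finishes the proof. □

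### 3.3 Existence of a Good Skeleton

Give each point of the promised sequence, in order, a *run* of $\Lambda$ consecutive slots. Let $v(x)$ be the point at slot $x$. Then

$$\sum_{x<y}c(v(x),v(y))\le\Lambda^2m=\Lambda M.\tag{8}$$

A *ladder* of length $h$ assigns a point $z_i\in U$ to each interval $[ih,(i+1)h)$ of slots. For $x$ in interval $i$, define

$$e(x)=c(z_{i-2},v(x))+c(v(x),z_{i+2})+c(z_i,z_{i+1}),\qquad X(x)=X(z_{i-2},z_{i+2},v(x)).$$

The ladder's *error* is $E=\sum_xe(x)$. The next lemma shows that arbitrary points from the lenses of one ladder form a coarser ladder of comparable error.

**Lemma 8.** *(a) For each power of two $h$ with $2\le h\le M$, there is a ladder of length $h$ in which each $z_i$ is the point at some slot of interval $i$, and*
$$hE\le8\sum_{h/2<y-x<3h}c(v(x),v(y)).$$

*(b) Let $z$ be a ladder of length $h\le M/4$, and let $x_i=4hi+\sigma$ for some $0\le\sigma<4h$. Any points $z'_i\in X(x_i)$ form a ladder of length $4h$ with error $E'\le24E+16h\sum_ie(x_i)$.*

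*Proof.* (a) Choose the slots independently and uniformly from the first half of each interval. Every pair of slots that contributes to $E$ is at distance between $h/2$ and $3h$. Its expected coefficient is at most $2/h+2/h+4/h$.

(b) If $x_i$ lies in old interval $j$, then $c(z_{j-2},z'_i)+c(z'_i,z_{j+2})\le e(x_i)$. Slot $x_{i+1}$ lies in old interval $j+4$. Passing through $z_{j+2}$ gives $c(z'_i,z'_{i+1})\le e(x_i)+e(x_{i+1})$.

Now let $x$ lie in new interval $i$. The old intervals of $x_{i-2}$ and $x_{i+2}$ are between 5 and 11 indices away from that of $x$. So we can go from $z'_{i-2}$ to $v(x)$, and from $v(x)$ to $z'_{i+2}$, along old links. Omitting terms that are out of range,

$$e'(x)\le e(x)+\sum_{|t-\lfloor x/h\rfloor|\le11}c(z_t,z_{t+1})+e(x_{i-2})+e(x_{i+2})+e(x_i)+e(x_{i+1}).$$

Sum over $x$. □

**Lemma 9.** *There are lengths $h_\ell$ and pivots in $U$ for all cells of levels $1,\dots,L$ such that:*

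*(a) $h_L\le\Lambda/B^2$, and $z_{L,j_L(x)}=v(x)$ for all $x$;*

*(b) $\sum_\ell h_\ell E_\ell\le8B^9M$, where $E_\ell$ is the error of level $\ell$ viewed as a ladder;*

*(c) in version (ii), $\sum_\ell\operatorname{avg}_i\log\operatorname{rank}(z_{\ell,i})=O(\log N)$.*

*Proof.* We work from the top down. Given level $\ell-1$, let $z^0$ be the ladder of length $h_{\ell-1}/B^2$ from Lemma 8(a). If $h_{\ell-1}\le\Lambda$, use $z^0$ as the last level. Its cells have length at least $B$ and lie inside runs, which gives (a). In version (i), use $z^0$ at the other levels as well.

In version (ii), at each level before the last, we build ladders $z^1,\dots,z^G$ by Lemma 8(b). Let $a_g$ be the average over $x$ of the depth of the lens $X(x)$ of $z^g$. Here depth is measured with the weights of the level-$(\ell-1)$ cell containing $x$.

To pass from $z^g$, of length $h$ and error $E$, to $z^{g+1}$, use Markov's inequality to choose $\sigma$ with

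$$4h\sum_ie(x_i)\le3E\qquad\text{and}\qquad\operatorname{avg}_i\operatorname{depth}X(x_i)\le3a_g.$$

Take $z^{g+1}_i$ to be the point of least rank in $X(x_i)$. The error grows by a factor of at most $36<4^3$. The average log-rank of $z^{g+1}$ is at most $3a_g+O(\log\log N)$.

Since $0\le a_g\le Y$, some $g\in\{1,\dots,G\}$ satisfies

$$1+a_{g-1}\le(1+Y)^{1/G}(1+a_g).$$

The factor $(1+Y)^{1/G}$ is $O(1)$, because $G=\Omega(\log\log N)$. Use $z^g$ as level $\ell$, and write $a^{(\ell)}=a_g$. The average log-rank of this level is $O(a^{(\ell)}+\log\log N)$.

By (6), $a^{(\ell)}$ is exactly the average increase of $\log\omega(v(x))$ between the cells containing $x$ at levels $\ell-1$ and $\ell$. These logarithms never exceed $Y$, so $\sum_\ell a^{(\ell)}\le Y$. The last level contributes at most $\log(N+1)$, and $L\log\log N=O(\log N)$. This proves (c).

Finally, coarsening multiplies length by at most $B$ and error by at most $B^3$. The ranges $(h/2,3h)$ of the initial ladders at different levels are disjoint. So (b) follows from Lemma 8(a) and (8). □

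**Lemma 10.** *Let the $\xi_v$ be uniform and pairwise independent. Some admissible skeleton has at least $m/2$ occupied slots in expectation.*

*Proof.* Start from Lemma 9, and define

$$\eta_\ell(x)=h_\ell\Big(e_\ell(x)+\sum_{|i-j_\ell(x)|\le B^3}\lambda_{\ell,i}\Big),\qquad\beta(x)=\sum_\ell\sum_{|i-j_\ell(x)|\le81}\log\operatorname{rank}(z_{\ell,i}).$$

In version (i), set $\beta=0$. The average of $\sum_\ell\eta_\ell$ is at most $(2B^3+2)\,8B^9\le K/B$. The average $\bar\beta$ of $\beta$ is $O(\log N)$. Call $x$ *good* if

- $\sum_\ell\eta_\ell(x)\le K$ and $\beta(x)\le4\bar\beta$;
- $x+11h_1<M$, and $x+11h_L$ lies in the same run as $x$.

At least a fraction $3/4-13/B$ of the slots are good. So at least this fraction of the $m$ points have a good slot.

**The skeleton.** At levels below $L$, open exactly the cells within 40 of a cell containing a good slot. Keep the pivots of the children of open cells, and replace all others by $\bot$. Every cell within 2 of an open non-root cell has an open parent. By induction, the weights of open cells and the ranks of kept pivots are unchanged.

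To check (3) at a slot $y$, let $\ell$ be the deepest level at which its cell has a kept pivot. At level $\ell-1$, its cell is within 40 of that of a good slot $x$. So at every level up to $\ell$ the two cells are within $41B^2\le B^3$. The sum in (3) is therefore at most $\sum_\ell\eta_\ell(x)\le K$.

To check (7), let $\ell$ be the deepest level with a kept pivot in the label of $y$. At all levels before $\ell$, the cell of $y$ is within 41 of that of a single good slot $x$. So the sum in (7) is at most $\beta(x)+81\log(N+1)\le\tau$.

**Points with a good slot stop.** Let $x$ be good, $v=v(x)$ and $j^*_\ell=j_\ell(x)$. For $i$ within $B^3$ of $j_\ell^*$, following links gives

$$h_\ell\,c(v,z_{\ell,i})\le\eta_\ell(x)\ \text{ if }i\ge j^*_\ell+2,\qquad h_\ell\,c(z_{\ell,i},v)\le\eta_\ell(x)\ \text{ if }i\le j^*_\ell-2.\tag{9}$$

We claim that $i_\ell-2\le j^*_\ell\le i_\ell+9$ at every level that $v$ passes without stopping. This holds at level 0, so assume it at level $\ell-1$. Then step 1 succeeds, and $j^*_\ell+2\in I$. By (9), step 2 finds $i_\ell\le j^*_\ell+2$. If $i_\ell+8\le j^*_\ell-2$, then (9) makes $v$ stop. Otherwise the claim holds at level $\ell$.

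If $v$ reaches level $L$, then $i_L+8\le j^*_L+10$ and $z_{L,j^*_L+10}=v$. The links between these two cells sum to at most $K/h_L$, so $v$ stops there.

**They are accepted.** Let $v$ stop at level $s$ with location $y$. Since $|I|\le13B^2$, level $s$ contributes at most $(13B^2+1)K$ to (5). For $\ell<s$, the claim and (4) put $j_\ell(y)$ within 13 of $j^*_\ell$. The remaining terms fall into three groups.

- Since $j_s(y)\le j^*_s+6$, we have $j_\ell(y)\le j^*_\ell+1$ for $\ell<s$. By (9), the "in" terms of these levels total at most $K$.
- For $\ell\le s-2$, the cells $j_\ell(y)$ and $j^*_\ell$ are within 1. By (9), their "out" terms total at most $K$.
- If $s\ge2$, then $\mathrm{out}_{s-1}>i_{s-1}$ by (4). Step 2 and the links bound this term by $(13B^2+1)K$.

The total is at most $(26B^2+4)K\le B^3K$.

**Few of them collide.** Consider only points with a good slot. Two of them can share a location only if their homes are nested. Suppose $u$ stops at level $s$, and the home of $w$ lies inside that of $u$. At level $s-1$, the good slot of $w$ is within 13 cells of the parent of $u$'s home. So there are at most $27h_{s-1}/\Lambda+2$ such points $w$, and each collides with $u$ with probability $1/h_s$.

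The expected number of colliding pairs is thus at most $(27/B^3+2/B)m\le3m/B$. Hence at least $(3/4-16/B)m\ge m/2$ slots are occupied in expectation. □

*Proof of Theorem 5.* Try all $O(M)$ choices of level lengths, and all $\xi$ in a pairwise independent sample space of polynomial size [2]. Apply Lemma 7 to each and keep the best result. Lemmas 10 and 6 give the two guarantees. □

## 4 From Pricing to Routes

Fix a hop instance, with $\alpha$ from either version of Theorem 5. We may assume that costs are integers and $H^*>0$. For the analysis, fix an optimal order $T^*=(v_i)$ and let

$$f_{v_i}=k^{-2}\sum_{t=1}^k\big(c(v_{i-t},v_i)+c(v_i,v_{i+t})\big),$$

so that $f(V)=2H^*$. Let $\operatorname{len}(X)$ be the length of $T^*$ restricted to $X\subseteq V$.

Let $Z\subseteq V$ contain each point with probability $1/k$, three-wise independently. Its sample space has polynomial size [2].

**Lemma 11.** *There is a nonempty $\Gamma\subseteq V$ such that:*

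*(a) $\mathbb E\operatorname{len}(Z\cup\Gamma)\le25H^*$;*

*(b) $\operatorname{len}(R\cup\Gamma)\le25H^*+k^2f(R)$ for all $R\subseteq V$;*

*(c) $\sum_{v\in R}\Delta(o,v)/k\le50H^*$ whenever $o\in\Gamma$ and $|R|\le k/2$.*

*Proof.* Split $T^*$ into blocks of between $k/4$ and $k/2$ points, and put one uniformly random point from each block in $\Gamma$. Consecutive points of $\Gamma$ are fewer than $k$ positions apart. Two given points both lie in $Z\cup\Gamma$ with probability at most $25/k^2$. So some outcome $\Gamma$ satisfies (a).

In (b), arcs with both ends in $\Gamma$ cost at most $\operatorname{len}(\Gamma)\le25H^*$ in total. The others are counted in $k^2f(R)$.

For (c), the events $Z\cap R=\{v\}$ are disjoint, and each has probability at least $1/(2k)$. The event for $v$ implies $\operatorname{len}(Z\cup\Gamma)\ge\Delta(o,v)$. □

### 4.1 One Covering Round

Suppose every point has a weight $w_v\in\{1,k,k^2,\dots\}$. Among fewer than $k/2$ points, those of largest weight then carry at least half of the total. This is why the unweighted Theorem 5 suffices for weighted pricing.

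For a price $\theta>0$, give $v$ the *prize* $\pi_v=\theta w_v$. A cycle of segments is *profitable* if its total prize, counting repeated points repeatedly, exceeds four times its total length. Let $R$ be the set of uncovered points.

> **Algorithm 2: Covering round for $(R,Z,\theta)$.** Repeat:
>
> 1. While some $v\in R$ and $z\in Z$ have $\Delta(z,v)\le6k\pi_v$, buy $(z,(v),z)$ and delete $v$ from $R$.
> 2. For distinct $a,b\in Z$, each prize value $\pi$ and each $m\le k$, run Theorem 5 on $\{v\in R:\pi_v=\pi,\ c(a,v)\le k\pi,\ c(v,b)\le k\pi\}$ with $\Phi=mk^2\pi/(4\alpha)$. If the output meets the theorem's guarantees, truncate it to $\lceil m/4\rceil$ points. Let $S_{ab}$ be such a sequence of largest prize, or the empty sequence if there is none.
> 3. By negative cycle detection, find a profitable cycle of segments $(a,S_{ab},b)$. If there is none, terminate. Otherwise buy the cycle given by Lemma 12, and delete its points from $R$.

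Each $S_{ab}$ has $F(S_{ab})\le k^2\pi(S_{ab})$. So its segment costs at most $c(a,b)+3\pi(S_{ab})$.

**Lemma 12.** *From a profitable cycle in step 3 we can efficiently obtain a cycle with endpoints in $Z$, pairwise disjoint sequences, and a positive prize that is at least its length. Each of its segments is an original one or has an empty sequence.*

*Proof.* If the sequences are disjoint, we are done. Otherwise choose segments $(a,S,b)$ and $(a',S',b')$ sharing a point $v$, with as few segments as possible on the path from $b$ to $a'$. The sequences on this path are disjoint. Let $t$ be its length, and put $D=k\pi_v$.

Passing through $v$ shows that $c(a',b)\le2D$ and $c(a,b')\le2D$. Since step 1 does not apply, $6D<\Delta(b,v)\le t+2D$, so $t>4D$.

If the path has prize at least $t+2D$, close it with an empty segment from $a'$ to $b$ and return it. Otherwise, replace the path and the two chosen segments by an empty segment from $a$ to $b'$. Each of $S$ and $S'$ has at most $k$ points, all with prize $\pi_v$. So the total prize falls by at most $t+4D$, while the length falls by at least $t-2D$. As $4(t-2D)\ge t+4D$, the cycle remains profitable. It has fewer segments, and we repeat. □

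Consequently, Algorithm 2 pays at most six times the prize it collects.

Let $\varphi(x)$ be the least $y\ge0$ with $w(\{v\in V:f_v>yw_v\})\le x$. This function is non-increasing, and $\int_0^\infty\varphi=f(V)=2H^*$.

**Lemma 13.** *Let $W=w(R)>0$ and $\theta\ge\max\{2^{28}H^*/W,\ 8\alpha\varphi(W/2)\}$. For some $Z$ in the sample space, $\operatorname{len}(Z\cup\Gamma)\le7500H^*$ and Algorithm 2 covers weight at least $W/1024$.*

*Proof.* Call $v\in R$ *cheap* if $f_v\le\pi_v/(8\alpha)$. The cheap points have weight at least $W/2$. Call a cheap $v\notin Z$ *framed* if its predecessor $a$ and successor $b$ in $Z$ along $T^*$ are each at most $k/4$ positions away, and $c(a,v),c(v,b)\le k\pi_v$.

By Markov's inequality, a cheap point has at least $k/8$ suitable candidates for $a$, and as many for $b$. By three-wise independence, a given pair lies in $Z$ with no point of $Z$ between them with probability at least $1/(2k^2)$. These events are disjoint, so each cheap point is framed with probability at least $1/128$.

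It follows that the framed points have weight at least $W/512$ with probability at least $1/256$. By Lemma 11(a), the length bound fails with probability at most $1/300$. Fix a $Z$ with both properties.

Let $X$ be the set of framed points that are uncovered at termination. Between consecutive points $a,b$ of $Z$ there are fewer than $k/2$ points of $X$. If there are any, let $m$ of them have the largest prize $\pi$. These carry at least half of the prize of $X$ between $a$ and $b$. In the order of $T^*$ they satisfy

$$F\le k^2\sum f_v\le mk^2\pi/(8\alpha).$$

So step 2 finds $\pi(S_{ab})\ge m\pi/4$.

The cycle through $Z$ in the order of $T^*$ therefore has prize at least $\pi(X)/8$. It is not profitable, so $\theta w(X)\le32\cdot7500H^*$. This gives $w(X)\le W/1024$. □

### 4.2 The Approximation Guarantee

**Theorem 14.** *A plan of cost $O\big(\log(2+\min\{k,N/k\})+\alpha\big)H^*$ can be computed deterministically in polynomial time, apart from polynomially many calls to Theorem 5 with $m\le k$.*

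*Proof.* We try every point as a root $o$ and return the cheapest plan. For the analysis, take $o\in\Gamma$.

**Covering most of a given weight.** Fix weights $w$ and $\delta<1$, and start with $R=V$. In each round, run Algorithm 2 for every $Z$ and every power of two $\theta$ in a range that contains the value needed by Lemma 13. Polynomially many values suffice. Add an $O(1)$-approximate ATSP tour on $Z\cup\{o\}$, made of empty segments, which connects everything bought to $o$. Among the runs that cover at least $w(R)/1024$, keep the cheapest. Stop when $w(R)\le\delta w(V)$.

Let $W_t$ be the uncovered weight before round $t$. By Lemma 13, that round costs $O(H^*+\alpha W_t\varphi(W_t/2))$. Since $W_t-W_{t+1}\ge W_t/1024$,

$$\sum_tW_t\,\varphi(W_t/2)\le1024\int_0^\infty\varphi(x/2)\,dx=4096H^*.$$

So the total cost is $O(1+\log(1/\delta)+\alpha)H^*$. In particular, the pricing loss $\alpha$ is paid only once.

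**The bound in terms of $N/k$.** Use unit weights and $\delta=k/(2N)$. At most $k/2$ points remain. By Lemma 11(c), the segments $(o,(v),o)$ cover them at cost at most $50H^*$.

**The bound in terms of $k$.** We would like to use $f$ as the weights, but $f$ is unknown. Instead, start with $u_v=1$ for all $v$, and repeat the following $J=k^2\lceil\log N\rceil$ times. Round each $u_v$ up to a power of $k$ to get $w_v$. Run the procedure above from scratch with $\delta=k^{-3}$. Then double $u_v$ on the uncovered set $R$.

Because $u\le w\le ku$, each repetition has $u(R)\le u(V)/k^2$. So at the end $u(V)\le Ne^{J/k^2}$, and each point was uncovered at most $\log N+(J/k^2)\log e\le3J/k^2$ times. Averaging over the repetitions, one of them has

$$f(R)\le3f(V)/k^2=6H^*/k^2.$$

By Lemma 11(b), its set $R\cup\{o\}$ has a tour of length at most $31H^*$.

Complete every repetition with an approximate ATSP tour on $R\cup\{o\}$ and the zero-cost segments $(v,(v),v)$ for $v\in R$. The best resulting plan costs $O(\log k+\alpha)H^*$. □

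**Corollary 15.** *Let $\kappa=2+\min\{1/p,\mu\}$. The capacitated VRP-PC and the asymmetric a priori TSP have deterministic algorithms with*

*(i) ratio $O(\log\kappa)$ and running time $n^{O(\log(2/p))}$;*

*(ii) ratio $O(\log\kappa+\log^\varepsilon n)$ and polynomial running time, for each fixed $\varepsilon>0$.*

*Proof.* Proposition 4 gives $k=O(1/p)$, $N=O(n^2)$ and $\min\{k,N/k\}=O(\kappa)$. Apply Theorem 14 with the two versions of Theorem 5. □

## 5 Lower Bounds

Fix a small rational $p$. Let $T=\lceil p^{-1}\ln(1/p)\rceil$ and $b=\lfloor p^{-1/2}/\ln(1/p)\rfloor$. In this section, $o(1)$ refers to $p\to0$.

Take a set cover instance with ground set $X$ and nonempty sets $S_j$ for $j\in\mathbb Z_m$, each of size at most $b$. Let $s$ be its optimum and $s^*$ its fractional optimum. Put $Q=m^T$.

The customers are the triples $(t,g,e)$ with $1\le t\le T$, $g\in\mathbb Z_m^T$ and $e\in X$. We call $t$ the *layer* and $g$ the *copy*. Every customer has probability $p$, and there is no capacity. With $\mathbf 1_t$ the $t$-th unit vector, draw an arc

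$$(t,g,e)\to(t+1,\ g+j\mathbf 1_t,\ e')\qquad\text{whenever }t<T\text{ and }e,e'\in S_j.$$

Write $u\prec v$ if there is a directed path from $u$ to $v\neq u$. For distinct customers, let $c(u,v)=0$ if $u\prec v$ and $c(u,v)=1$ otherwise. Travel to or from the depot costs $1/2$. These costs satisfy the triangle inequality. The executed cost of a solution is its number of *chains*, meaning maximal stretches of consecutive realized customers that increase under $\prec$.

Coordinate $t$ of the copy changes only on leaving layer $t$. Hence **the two ends of a path determine the copy and the set $S_j$ that it uses to leave each layer.**

**Lemma 16.** *We have $\mathrm{OPT}\le(1+o(1))sQ$ and $\mathrm{LP}\le(1+o(1))s^*Q$. Conversely, a solution of expected cost $P$ yields a set cover of size at most $(1+o(1))P/Q$, in time polynomial in the size of the routing instance.*

*Proof.* For each $j$ and $g$, form a route that visits, for $t=1,\dots,T$ in turn, the customers $(t,\ g+j(\mathbf 1_1+\dots+\mathbf 1_{t-1}),\ e)$ with $e\in S_j$. A new chain starts only between two realized customers of the same layer. So the expected cost is at most $1+Tb^2p^2=1+o(1)$. For fixed $j$, these $Q$ routes partition the customers with $e\in S_j$. An integral or fractional set cover now gives the first two bounds, after surplus visits are deleted.

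For the converse, draw a realization. Each chain determines at most one pair (copy, set) in each layer, through the paths between its consecutive members. Select all these pairs.

Call a customer $v=(t,g,e)$, realized or not, *bad* unless $v^-$ and $v^+$ are customers with $v^-\prec v\prec v^+$. If $v$ is not bad, it is either a non-final member of a chain or lies on a path between two consecutive members. In both cases, a set selected for layer $t$ and copy $g$ contains $e$. For each bad customer, select one further set containing its element.

The selected sets now cover all $TQ$ copies of $X$. A bad customer has $c(v^-,v)+c(v,v^+)\ge1/2$, so the number of selected sets is at most

$$T\cdot(\text{executed cost})+2\sum_v\big(c(v^-,v)+c(v,v^+)\big).$$

By (1), this has expectation at most $(T+4/p)P$. Its conditional expectations are computable, so we can find a realization that achieves this bound. Some copy of $X$ is then covered by at most $(1+4/(pT))P/Q=(1+o(1))P/Q$ sets. □

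**Theorem 17.** *For every $\delta>0$ and every sufficiently small fixed rational $p$, it is NP-hard to approximate the VRP-PC within $(1/2-\delta)\ln(1/p)$. Moreover, there are instances with $\mathrm{OPT}/\mathrm{LP}\ge(1/4-o(1))\log(1/p)$. Both statements hold without capacities, with all customer probabilities equal to $p$ and with costs in $\{0,1/2,1\}$.*

*Proof.* Trevisan [17] showed that, for every sufficiently large constant $b$, set cover with sets of size at most $b$ is NP-hard to approximate within $\ln b-O(\ln\ln b)$. For fixed $p$, our construction has polynomial size. By Lemma 16, a $\rho$-approximation for it gives a $(1+o(1))\rho$-approximation for set cover. Since $\ln b=(1/2-o(1))\ln(1/p)$, the first claim follows.

For the second claim we use a standard set cover instance. Let $d=1+\lfloor\log b\rfloor$, let $X=\mathbb F_2^d\setminus\{0\}$, and take the sets $\{x:a\cdot x=1\}$ for $a\ne0$. Each has $2^{d-1}\le b$ elements, and giving each the weight $2^{1-d}$ shows that $s^*<2$. Fewer than $d$ linear forms have a common nonzero root, so $s\ge d$. Apply Lemma 16. □

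Without capacities, routes can be concatenated at no extra cost. So the hardness result also holds for the *a priori* TSP, with the depot as a customer of probability one.

## 6 Conclusions

With asymmetric costs, customer uncertainty costs a factor of $\Theta(\log(1/p))$ in the worst case. This holds for polynomial-time approximation at each small fixed $p$ unless P = NP, by Corollary 15 and Theorem 17. It holds unconditionally for the set partitioning relaxation, by Theorems 3 and 17. The constants in our algorithms are large, and we make no claim about their practical speed.

Several questions remain. We have not determined the leading constant in either threshold. Our lower bound instances have size exponential in $1/p$, so a better ratio may be possible when $1/p$ is a power of $n$. We also do not know whether the term $\log^\varepsilon n$ can be removed while keeping the running time polynomial for all $p$. Finally, Theorem 3 allows time windows, but our pricing algorithm reorders customers, and extending it to such constraints requires a further idea.

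## References

[1] N. Ailon, M. Charikar, and A. Newman, *Aggregating inconsistent information: Ranking and clustering*, Journal of the ACM **55** (2008), no. 5.

[2] N. Alon, L. Babai, and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, Journal of Algorithms **7** (1986), 567–583.

[3] K. Altinkemer and B. Gavish, *Heuristics for unequal weight delivery problems with a fixed error guarantee*, Operations Research Letters **6** (1987), 149–158.

[4] J. Blauth, M. Neuwohner, L. Puhlmann, and J. Vygen, *Improved guarantees for the a priori TSP*, Proceedings of ISAAC, 2023.

[5] M. Christalla, L. Puhlmann, and V. Traub, *Approximating asymmetric a priori TSP beyond the adaptivity gap*, arXiv:2510.17595, 2025.

[6] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, Journal of the ACM **42** (1995), 488–499.

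[7] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, Journal of Computer and System Sciences **69** (2004), 485–497.

[8] N. Garg, A. Gupta, S. Leonardi, and P. Sankowski, *Stochastic analyses for online combinatorial optimization problems*, Proceedings of SODA, 2008.

[9] M. Gendreau, G. Laporte, and R. Séguin, *An exact algorithm for the vehicle routing problem with stochastic demands and customers*, Transportation Science **29** (1995), 143–155.

[10] M. Haimovich and A. H. G. Rinnooy Kan, *Bounds and heuristics for capacitated routing problems*, Mathematics of Operations Research **10** (1985), 527–542.

[11] W. Hesse, *Directed graphs requiring large numbers of shortcuts*, Proceedings of SODA, 2003.

[12] P. Jaillet, *A priori solution of a traveling salesman problem in which a random subset of the customers are visited*, Operations Research **36** (1988), 929–936.

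[13] F. Lagos, M. A. Klapp, and A. Toriello, *Branch-and-price for routing with probabilistic customers*, Optimization Online, version of March 28, 2019.

[14] D. Shmoys and K. Talwar, *A constant approximation algorithm for the a priori traveling salesman problem*, Proceedings of IPCO, 2008.

[15] A. Srinivasan, *New approaches to covering and packing problems*, Proceedings of SODA, 2001.

[16] O. Svensson, J. Tarnawski, and L. A. Végh, *A constant-factor approximation algorithm for the asymmetric traveling salesman problem*, Journal of the ACM **67** (2020), no. 6.

[17] L. Trevisan, *Non-approximability results for optimization problems on bounded degree instances*, Proceedings of STOC, 2001, 453–461.
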